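# RESAMPLING INFERENCE FOR UNIDENTIFIED NEURAL NETWORKS: A SHARP THRESHOLD ON THE TAILS OF THE INPUTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** White and Racine justified bootstrap tests of input irrelevance for independent data and networks with unique, interior, nonsingular optimal weights. We determine when these requirements can all be removed. Suppose the inputs satisfy $E\exp\omega(|X|)<\infty$, with $\omega$ convex and increasing. If $\int_1^\infty x^{-2}\log\omega(x)\,dx=\infty$, a single resampling procedure consistently estimates the null distribution of their statistics for sigmoidal networks of any depth. The network may be misspecified and unidentified, and the data may be a mixing time series with singular long-run covariance. If the integral is finite, no procedure of any kind is consistent at every null distribution, even for two hyperbolic tangent units and independent data. Bounded inputs and doubly exponential tails lie on the first side of this threshold. Gaussian inputs lie on the second.

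## 1. INTRODUCTION

To decide whether a trained network really uses an input, one must know how large its apparent effect could be by chance. White & Racine (2001, Theorems 2.3 and 2.6) show that the bootstrap supplies this information when observations are independent and the optimal weights are unique, interior and nonsingular.

Their own study of exchange rates illustrates how restrictive this is. The data are a time series, and the null hypothesis amounts to saying that the optimal network is constant. A constant single hidden layer network never has unique interior weights. Its output weights can be rescaled and its bias adjusted, and if the output weights are all zero, the hidden weights are free. Loss of regularity has consequences: in Section 4 we exhibit a single unit for which their 5% test has asymptotic level close to 10%.

Later work addresses parts of this problem. Fukumizu (2003), Drton (2009), Watanabe (2009) and Rynkiewicz (2013) study likelihood ratios and sums of squares at singular points. The closest bootstrap result we know is that of Tuvaandorj (2026). It permits unidentified parameters, including an extra hidden unit, but requires a correct likelihood and a regular point of the null model. Takatsu & Kuchibhotla (2025) obtain uniformly valid, possibly conservative, confidence sets by sample splitting, without estimating a sampling distribution. Horel & Giesecke (2020) and Lundborg, Kim, Shah & Samworth (2024) treat a different hypothesis, concerning the regression function itself.

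General remedies for bootstrap failure also need structure that is unavailable here. Fang & Santos (2019), Chen & Fang (2019) and Hong & Li (2020) require a known order of differentiability or a known rate. Bertail, Politis & Romano (1999) estimate the rate, but assume that one normalization produces a nondegenerate limit.

Our aim is to find out when the sampling distribution can be estimated with no regularity at the optimum. The answer depends on the tails of the inputs, through an integral of the "log log" type familiar from Levinson (1940). Theorem 2.2 gives a consistent procedure whenever the integral diverges. Theorem 3.1 shows that none exists when it converges. The latter rules out *pointwise* consistency, whereas results in the manner of Leeb & Pötscher (2006) rule out uniform consistency.

The tails matter because $\tanh(w^Tx)$ has complex poles at distance of order $1/|x|$ from the real weights. With unbounded inputs, the expected loss therefore need not be analytic. On one side of the threshold it is still determined by its Taylor series. On the other side it can be flat on arbitrarily short intervals, and these can hide new behavior at infinitely many sample sizes.

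Section 2 describes the procedure and states its properties. Section 3 gives the converse, Section 4 gives two examples, and Section 5 concludes. The Mathematical Appendix contains the proofs.

## 2. INFERENCE WITHOUT IDENTIFICATION

**2.1. The Data, the Network, and the Hypothesis.** We observe $Z_t=(Y_t,X_t)$, $t=1,\dots,n$, with target $Y_t\in\mathbb R$ and inputs $X_t\in\mathbb R^k$. For vectors, $|\cdot|$ is the maximum norm.

**Assumption C.1:** $\{Z_t\}_{t\in\mathbb Z}$ is strictly stationary, with $\beta$-mixing coefficients $\beta_j=O(j^{-\gamma})$, where $\gamma>2r/(r-2)$ for some $r>2$.

Let $f(x,w)$ be network output at weights $w\in W$, and let $l(z,w)$ be the training loss. A second function $m(z,w)$ measures the effect under study. For the derivative test of the inputs indexed by $I_0$,

$$m(z,w)=\sum_{i\in I_0}\big(\partial f(x,w)/\partial x_i\big)^2. \tag{1}$$

For the test that compares two separately trained networks, we take $w=(w_1,w_2)$, let $l$ be the sum of their losses, and put

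$$m(z,w)=\big(f_1(x,w_1)-f_2(x,w_2)\big)^2. \tag{2}$$

**Assumption C.2:** (a) $W$ is a nonempty compact semialgebraic set in the interior of a closed cube $\mathcal K\subset\mathbb R^p$.

(b) The real functions $l$ and $m$ are measurable in $z$. For some $\delta_0>0$ and every $z=(y,x)$, both $l(z,\cdot)$ and $m(z,\cdot)$ extend holomorphically to the points of $\mathbb C^p$ within distance $\delta_0/(1+|x|)$ of $\mathcal K$. There they are bounded by $D(z)$, where $E\,D(Z_t)^r<\infty$.

Part (a) allows sign restrictions, norm constraints and weight sharing. Part (b) holds for the usual smooth networks.

**Proposition 2.1:** *Consider feedforward networks of any fixed depth, each of whose activations extends holomorphically, with bounded derivative, to a strip around the real axis. Let $l=f^2/2-yf$ (least squares) or $l=\log(1+e^f)-yf$ (cross entropy), and let $m$ be given by (1) or (2). If $X_t$ has all moments and $Y_t$ has a moment of order greater than $r$, then C.2(b) holds.* □

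The logistic, hyperbolic tangent, softplus and identity activations all qualify.

**Assumption C.3:** $E\exp\omega(|X_t|)<\infty$, where $\omega:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\omega(0)=0$.

The threshold condition is

$$\int_1^\infty \frac{\log\omega(x)}{x^2}\,dx=\infty. \tag{3}$$

It holds if $\omega$ grows like $\exp(x)$ or $\exp(x/\log x)$. It fails for $\exp(x/\log^2x)$ and for every power of $x$.

Write $\lambda(w)=E\,l(Z_t,w)$ and $\bar m(w)=E\,m(Z_t,w)$. Let $W^*$ and $\hat W_n$ be the sets of minimizers over $W$ of $\lambda$ and of $\sum_{t\le n}l(Z_t,\cdot)$. Define

$$m^*=\min_{w\in W^*}\bar m(w),\qquad \hat m_n=\min_{w\in\hat W_n}n^{-1}\sum_{t=1}^n m(Z_t,w).$$

Thus $\hat m_n$ is the White–Racine statistic, with a rule for breaking ties between equally good fits. For $m\ge0$, the null hypothesis is

$$\bar m(w)=0\quad\text{for all }w\in W^*. \tag{4}$$

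When $W^*$ is a single point, this is the hypothesis they test. We place no restriction on the shape of $W^*$, on the Hessian of $\lambda$, or on the rank of any covariance matrix.

**2.2. Estimating the Sampling Distribution.** Our object is $F_n(x)=P(\hat m_n-m^*\le x)$. Its rate of contraction is unknown, and we allow that rate to differ from one quantile to another. We therefore combine block subsampling (Politis & Romano (1994)) with extrapolation in the sample size (Bickel, Götze & van Zwet (1997), Bertail et al. (1999)), applying Aitken's three-point rule to each quantile separately.

1) Choose $\tau_n\to\infty$ with $\tau_n^3/n\to0$, for instance $\tau_n=n^{1/6}$. Put $q_j=\lceil n/\tau_n^j\rceil$ for $j=1,2,3$.

2) Retrain the network and compute the statistic on every block of $q_j$ consecutive observations. Let $Q_j(s)$, $0<s<1$, be the empirical quantile function of the results.

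3) Let $\rho(s)$ be the ratio $[Q_2(s)-Q_1(s)]/[Q_3(s)-Q_2(s)]$, truncated to $[0,0.9]$ and set to zero if the denominator vanishes. Put

$$B_n(s)=[Q_2(s)-Q_1(s)]\,\frac{\rho(s)^2}{1-\rho(s)}.$$

4) Let $\hat F_n(x)$ be the Lebesgue measure of $\{s\in(0,1):B_n(s)\le x\}$.

**Theorem 2.2:** *Suppose C.1–C.3 and (3) hold, and $\bar m$ is constant on $W^*$, as it is under (4).*

*(a) For each $\epsilon>0$, with probability tending to one,*

$$F_n(x-\epsilon|x|)-\epsilon\le\hat F_n(x)\le F_n(x+\epsilon|x|)+\epsilon\qquad\text{for all }x\in\mathbb R.$$

*(b) If the observations are independent, then $\sup_x|\hat F_n(x)-F_n(x)|\to0$ in probability. The convergence is almost sure if $\tau_n/\log n\to\infty$.* □

The horizontal error in (a) is relative, so the statement is informative however quickly $\hat m_n$ converges. The theorem also applies when $m^*\ne0$, and hence yields confidence intervals for the size of an effect.

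**2.3. Tests of Input Irrelevance.** For $0<\alpha<1$, let $\hat c_\alpha$ be the larger of zero and the $(1-\alpha)$ quantile of $\hat F_n$.

**Corollary 2.3:** *Suppose C.1–C.3 and (3) hold, $m\ge0$, and $0<\epsilon<1$.*

*(a) Under (4),*
$$\limsup_n P\big(\hat m_n>(1+\epsilon)\hat c_\alpha\big)\le\alpha\le\liminf_n P\big(\hat m_n\ge(1-\epsilon)\hat c_\alpha\big).$$

*(b) Under (4), $p_0=\lim_nP(\hat m_n=0)$ exists. For independent observations, $P(\hat m_n>\hat c_\alpha)\to\min(\alpha,1-p_0)$.*

*(c) If $m^*>0$, then $P(\hat m_n>(1+\epsilon)\hat c_\alpha)\to1$.* □

For independent data the asymptotic level is thus exactly $\alpha$, unless the statistic itself is zero with limiting probability above $1-\alpha$. Moreover, nothing is lost to first order in the regular case.

**Proposition 2.4:** *In place of C.1–C.3 and (3), impose Assumptions A.1–A.7 of White & Racine (2001). Suppose (4) holds with $m$ given by (1), and the limiting distribution of $n\hat m_n$ is not degenerate. Then the conclusion of Theorem 2.2(b) holds, and $n\hat c_\alpha$ has the same probability limit as their bootstrap critical value. The two tests agree with probability tending to one, under the null and under contiguous alternatives.* □

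## 3. EFFECTS OF HEAVIER INPUT TAILS

We now show that (3) cannot be weakened. Split four inputs as $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$, and consider

$$f(x,w)=\varphi_s(x')+v\,\varphi_s(x''),\qquad \varphi_s(x')=\tanh(x'_1\cos s+x'_2\sin s), \tag{5}$$

with $0\le s\le1$ and $0\le v\le1$. This network has two hidden units sharing a weight vector of unit length. Its weights $w=(\cos s,\sin s,v)$ range over a compact semialgebraic set. We train it by least squares and test the inputs $x''$ using (1).

Let $X'$ and $X''$ be independent and rotation invariant, with Euclidean lengths distributed as $R$, where $P(R>x)=e^{-2\omega(x)}$. Let the data be independent draws from

$$Y=g(X)+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X,\qquad \sup|g|\le1. \tag{6}$$

Since $Ee^{\omega(R)}=2$, Assumptions C.1–C.3 all hold.

**Theorem 3.1:** *Let $\omega$ be as in C.3, and suppose (3) fails. There is $c_0>0$ with the following property. For every sequence of estimators $\tilde F_n$, randomized or not, there is a fixed $g$ in (6) such that the null hypothesis (4) holds and*

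$$\limsup_n P\big(|\tilde F_n(0)-F_n(0)|\ge0.1\big)\ge c_0. \qquad\square$$

The conclusion of Theorem 2.2(a) implies $\hat F_n(0)-F_n(0)\to0$ in probability. Consequently, *some procedure achieves that conclusion for every network and null distribution satisfying C.1–C.3 if and only if (3) holds.*

When $\omega(x)=x^2/4$, the four inputs in Theorem 3.1 are independent standard normal variables. Any data can be moved to the favorable side of the threshold by passing the inputs through a bounded increasing function before training, although this changes the family of networks.

## 4. TWO EXAMPLES

The first example shows that the ordinary bootstrap can fail under our assumptions. Let $f(x,w)=\log(1+e^{2wx})$ and $W=[-1,1]$. Let $X$ be a random sign, and let $Y=1+\log2+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$. Expected squared error is

$$1+(1-\log\cosh w)^2+w^2=2+\tfrac5{12}w^4+O(w^6).$$

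Its only minimizer is $w=0$, so (4) holds. The sample first order condition is

$$\tfrac53w^3(1+O(w^2))=2n^{-1}\sum_t(1+\varepsilon_t)X_t+O_P(n^{-1/2})|w|,$$

and the same expansion holds in a bootstrap resample. Hence $n^{1/6}(\hat w_n,\hat w_n^*)$ converges to a constant multiple of $(\xi^{1/3},(\xi+\xi^*)^{1/3})$, with $\xi,\xi^*$ independent standard normal. In particular, $n\hat m_n$ diverges.

Here $m=w^2(1+x\tanh w)^2$, so the recentered bootstrap statistic of White and Racine is $n(\hat w_n^*-\hat w_n)^2(1+o_P(1))$. Their $p$-value therefore converges in distribution to $\Phi(-|\xi|)+\Phi(-7|\xi|)$, where $\Phi$ is the normal distribution function. This falls below $0.05$ with probability approximately $0.10$.

The second example shows what is different about time series. Let $V_t$ be independent fair draws from $\{0,1\}$, and put $X_t=V_t+V_{t-1}$ and $Y_t=V_t-V_{t-1}$. Fit $f(x,w)=wx$ by least squares. Since $\sum_tX_tY_t=V_n-V_0$, the statistic $n^2\hat m_n$ converges in distribution to a variable equal to $0$ or $4/9$, each with probability one half. The two ends of the sample determine the limit, and the central limit theorem says nothing about it. Such atoms away from zero are the reason for the factors $1\pm\epsilon$ in Corollary 2.3(a).

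## 5. CONCLUDING REMARKS

Identification, nonsingularity, interior weights and independence are all unnecessary for calibrating the White–Racine statistics, provided the input tails satisfy (3). Within the tail classes of C.3, that proviso is necessary.

The results have limits. They concern a fixed architecture trained to a global minimum. Consistency holds at each distribution, and we claim neither uniformity over distributions nor a rate. The converse uses weight sharing and a sign restriction, and does not say that every individual architecture fails beyond the threshold.

## MATHEMATICAL APPENDIX

The letters $\Delta,\Delta_1,\dots$ denote finite constants. We write $\phi\sim ch^a$ for $\phi=ch^a(1+o(1))$. When $c=0$, this means that $\phi$ is eventually zero.

Put $\sigma_j=\omega^{-1}(j)$. By convexity, $\sigma_j$ increases and $\sigma_j/j$ does not. Fubini's theorem gives $\sum_j(j\sigma_j)^{-1}=\int_0^\infty x^{-2}\sum_{1\le j\le\omega(x)}j^{-1}dx$. Hence

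$$\text{(3) holds if and only if }\ \sum_{j\ge1}\frac1{j\sigma_j}=\infty. \tag{A.1}$$

An *o-minimal structure* is a family of subsets of Euclidean spaces, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. We use three published facts. The first two are in van den Dries (1998, Chapters 3, 4 and 7), and the third is due to Rolin, Speissegger & Wilkie (2003, Theorem 1 and Section 5).

**(O1)** Given finitely many definable subsets of $\mathbb R^{d+d'}$, there is a finite partition of the space into definable connected $C^1$ submanifolds, called cells, such that each given set is a union of cells. The projections of the cells partition $\mathbb R^d$ into cells. A cell that projects onto an open cell $O$ is the image of $O\times(0,1)^i$, for some $i\ge0$, under a $C^1$ map preserving the first $d$ coordinates.

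**(O2)** A definable subset of $\mathbb R^d$ either contains a ball, or has dimension less than $d$ and measure zero. Its boundary has dimension less than $d$. For nonempty definable $\Sigma$, $\dim(\bar\Sigma\setminus\Sigma)<\dim\Sigma$.

**(O3)** Suppose $M_0=1$, the sequence $M_j/j!$ is nondecreasing and log-convex, and $\sum_jM_j/M_{j+1}=\infty$. Then there is an o-minimal structure with two properties. Every $C^\infty$ function whose derivatives of order $j$ are bounded by $\Delta^{j+1}M_j$ near a closed cube, for some $\Delta$ and all $j$, is definable on that cube. Every definable $\phi:(0,1)\to\mathbb R$ satisfies $\phi(h)\sim ch^a$ as $h\downarrow0$, for some $c\in\mathbb R$ and $a\in\mathbb Q$.

**Proof of Proposition 2.1:** Each activation is Lipschitz on its strip. By induction over layers, the input and output of every unit are bounded by $\Delta(1+|x|)$ for $w\in\mathcal K$. Give $w$ a complex increment of size at most $\delta_0/(1+|x|)$, and $x$ one of size at most $\delta_0$. A second induction shows that the input and output of each unit move by at most $\Delta\delta_0$, so for small $\delta_0$ all arguments remain in the strips. Thus $f$ is holomorphic there, and Cauchy's inequality bounds its input derivatives. The function $\log(1+e^f)$ is one more softplus unit. We may take $D(z)=\Delta(1+|x|)(1+|x|+|y|)$ and apply Hölder's inequality. □

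We prove Theorem 2.2 through seven lemmas, assuming C.1–C.3 and (3). The first places the sample criterion in a space of definable functions. Put $\zeta_t=(l(Z_t,\cdot),m(Z_t,\cdot))$.

**Lemma A.1:** *There are a structure as in (O3) and a separable Hilbert space $\mathbb H$ of pairs $u=(u_l,u_m)$ of $C^\infty$ functions on $\mathcal K$ with these properties. Convergence in $\mathbb H$ implies uniform convergence of each derivative. Every element is definable on a neighborhood of $W$. Finally, $E\|\zeta_t\|^{r'}<\infty$ for some $r'>2$ with $\gamma(1/2-1/r')>1$.*

**Proof:** Let $M_j=j!\prod_{i\le j}(\sigma_i/\sigma_1)$. By (A.1), this sequence satisfies the hypotheses of (O3). For a constant $\Delta_0\ge1$, let $\mathbb H$ consist of the pairs for which

$$\|u\|^2=\sum_{j\ge0}(\Delta_0^jM_j)^{-2}\sum_{\nu_1+\dots+\nu_p=j}\|\partial^\nu u\|^2_{L^2(\mathcal K)}<\infty.$$

It is isometric to a closed subspace of a countable sum of $L^2$ spaces. Sobolev's inequality bounds derivatives of order $j$ by $\Delta\|u\|\Delta_0^{j+p}M_{j+p}$. Since $M_{j+1}/M_j\le(j+1)^2$, the first two assertions follow.

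We have $P(|X_t|>x)\le\Delta e^{-\omega(x)}$, and $\omega(x\sigma_j)\ge xj$ for $x\ge1$. Therefore

$$E|X_t|^j\le\sigma_j^j\Big(1+\Delta\int_1^\infty jx^{j-1}e^{-jx}dx\Big)\le(1+\Delta)\sigma_j^j.$$

Choose an integer $d$ so large that $1/r'=1/r+1/d$ satisfies $\gamma(1/2-1/r')>1$. Cauchy's inequality bounds the derivatives of $\zeta_t$ of order $j$ by $D(Z_t)\,j!\,((1+|X_t|)/\delta_0)^j$. Now $\sigma_{dj}\le d\sigma_j$ and $\sigma_j^j\le\prod_{i\le j}(j\sigma_i/i)\le e^j\prod_{i\le j}\sigma_i$. By Hölder's inequality, the Cauchy bound has $L^{r'}$ norm at most $\Delta_1^{j+1}M_j$, with $\Delta_1\geq 1$. There are at most $p^j$ derivatives of order $j$, so $\Delta_0=2p\Delta_1$ gives the moment bound. Point evaluations generate the Borel sets of $\mathbb H$, so $\zeta_t$ is measurable. □

Let $S(u)$ be the minimum of $u_m$ over the minimizers of $u_l$ on $W$. By compactness, $S$ is lower semicontinuous, hence Borel. With $\theta=E\zeta_t$ and $\theta_n=n^{-1}\sum_{t\le n}\zeta_t$, we have $m^*=S(\theta)$ and $\hat m_n=S(\theta_n)$.

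In the next four lemmas, $\mathcal E\ne\{0\}$ is a closed subspace of $\mathbb H$ with orthonormal basis $e_1,e_2,\dots$. We identify $\mathcal E_N=\operatorname{span}(e_1,\dots,e_N)$ with $\mathbb R^N$. Reduction to finitely many generators is a standard device for analytic functions (Denef & van den Dries (1988)). Our functions need not be analytic, so we work with formal series.

**Lemma A.2:** *There are $N\ge1$ and $L\ge1$ such that, for every $v\in\mathcal E$ and $w,w'\in W$, some $b\in\mathcal E_N$ with $\|b\|\le L\|v\|$ satisfies*

$$\nabla b_l(w)=\nabla v_l(w),\qquad b_l(w)-b_l(w')=v_l(w)-v_l(w'),\qquad b_m(w')=v_m(w').$$

**Proof:** For $y=(w,w')$, let $Jv(y)\in\mathbb R^{p+2}$ collect the three right-hand sides. Fix $y_0\in W^2$. The Taylor series at $y_0$ of $Je_1,Je_2,\dots$ generate a module $\mathcal M$ over the ring of formal power series. This ring is Noetherian, so the first $N$ of them generate $\mathcal M$, for some $N$.

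Fix $v\in\mathcal E$. The truncations of elements of $\mathcal M$ at a given degree form a finite-dimensional, hence closed, vector space. The Taylor polynomial of $Jv$ of that degree is a limit of such truncations, and so is one of them. By Krull's intersection theorem, the Taylor series of $Jv$ lies in $\mathcal M$.

Write that series as $\sum_{i\le N}a_i\,Je_i$ with formal coefficients $a_i$. Let $\Delta$ exceed the Euclidean norm of their vector of constant terms. Truncating the $a_i$ at degree $d$ shows that

$$\sup_{y\in W^2,\ |y-y_0|\le h}\ \ \min_{b\in\mathcal E_N,\ \|b\|\le\Delta}|Jv(y)-Jb(y)|=O(h^d)$$

for every $d$. The left side is a definable function of $h$. By (O3), it vanishes for small $h$.

Let $\mathcal V_j$ be the set of $v\in\mathcal E$ such that, for each $y\in W^2$ with $|y-y_0|<1/j$, some $b\in\mathcal E_N$ with $\|b\|\le j$ has $Jb(y)=Jv(y)$. These sets are closed, convex and symmetric, and we have shown that they cover $\mathcal E$. By Baire's theorem, one of them contains a ball about zero. Scaling proves the lemma for $y$ near $y_0$. Finitely many such neighborhoods cover $W^2$, and we take the largest $N$ and $L$. □

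A *box* at $b_0\in\mathbb R^N$ is a set of the form $\{(h,b):0<h<\delta,\ \|b-b_0\|<\delta\}$.

**Lemma A.3:** *(a) If $O\subset(0,1)\times\mathbb R^N$ is definable, then for almost every $b_0$, some box at $b_0$ is contained in $O$ or disjoint from it.*

*(b) If $\phi:(0,1)\times\mathbb R^N\to\mathbb R$ is definable, then for almost every $b_0$ there are $c\in\mathbb R$ and $a\in\mathbb Q$ with $\phi(h,b)\sim ch^a$ as $(h,b)\to(0,b_0)$.*

**Proof:** Let $\Sigma$ be the boundary of $O$ within $(0,1)\times\mathbb R^N$. By (O2), $\dim\Sigma\le N$, and $\bar\Sigma\cap\{h=0\}$ has dimension less than $N$. Hence, for almost every $b_0$, some box misses $\Sigma$. Boxes are connected, which proves (a).

For (b), apply (a) to the countably many sets $\{\phi=0\}$ and $\{h^{-a}\phi<x\}$ with $a,x\in\mathbb Q$. Outside the resulting null set, the asymptotic form of $\phi(h,b_0)$ given by (O3) holds jointly in $(h,b)$. □

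Now fix $\eta\in\mathbb H$, which will represent the effect of the two ends of the sample. For $u\in\mathcal E$ and $0<h<1$, put

$$\Lambda_{h,u}=h^{-1}(\theta+hu+h^2\eta)_l,\qquad T_{h,u}=(\theta+hu+h^2\eta)_m-m^*,$$

$$\phi_\eta(h,u)=S(\theta+hu+h^2\eta)-m^*.$$

Thus $\phi_\eta(h,u)$ is the minimum of $T_{h,u}$ over the minimizers of $\Lambda_{h,u}$. Let $\mathbf e(w)=((e_1)_l(w),\dots,(e_N)_l(w))$, and let $d(w,w')$ be the Euclidean distance between $\mathbf e(w)$ and $\mathbf e(w')$. Lemma A.2 gives

$$|v_l(w)-v_l(w')|\le L\|v\|\,d(w,w')\qquad\text{for all }v\in\mathcal E. \tag{A.2}$$

Partition $W$ into cells. Call $w$ *critical* for a function if the gradient at $w$ is orthogonal to the cell containing $w$. Every minimizer on $W$ is critical. The next proof describes critical values by finitely many smooth branches, in the manner of Drusvyatskiy, Ioffe & Lewis (2016).

**Lemma A.4:** *Fix $u_0\in\mathcal E$. For almost every $b_0\in\mathcal E_N$ there is $\delta>0$ such that, whenever $h<\delta$, $b\in\mathcal E_N$, $\|b-b_0\|<\delta$, and $w,w'$ are critical for $\Lambda=\Lambda_{h,u_0+b}$,*

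$$|\Lambda(w)-\Lambda(w')|\ge\delta\,d(w,w').$$

**Proof:** For each cell $W_i$ of $W$, consider the definable set of triples $(h,b,w)$ with $w\in W_i$ critical for $\Lambda_{h,u_0+b}$. Apply (O1) to these sets. By Lemma A.3(a), for almost every $b_0$ some box lies in one open cell $O$ of the $(h,b)$ space.

Take a cell of critical triples over $O$, parametrized as $(h,b,w(h,b,y))$. The derivatives of $w(h,b,y)$ are tangent to $W_i$, hence orthogonal to $\nabla\Lambda$. By the chain rule, $\Lambda_{h,u_0+b}(w(h,b,y))$ does not depend on $y$, and its gradient in $b$ is $\mathbf e(w(h,b,y))$. There are therefore finitely many definable $C^1$ functions $V$ on $O$ such that any two critical points satisfy, for one of them,

$$\Lambda(w)-\Lambda(w')=V(h,b),\qquad \mathbf e(w)-\mathbf e(w')=\nabla_bV(h,b).$$

Extend each $V$ and each $\partial V/\partial b_i$ by zero, and apply Lemma A.3(b). For almost every $b_0$ we obtain $V\sim ch^a$ and $\partial V/\partial b_i\sim c'h^{a'}$. On a small box, each function is within a factor of two of its asymptotic form. The mean value theorem, along a segment of fixed length in direction $i$, gives $|c'|h^{a'}\le\Delta|c|h^a$. Hence $\|\nabla_bV\|\le\Delta_1|V|$ on that box, which is the assertion. □

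**Lemma A.5:** *Let $b_0$ and $\delta$ be as in Lemma A.4, and put $u=u_0+b_0$. If $h<\delta$, $v\in\mathcal E$ and $4L^2\|v\|<\delta$, then there are $b,b''\in\mathcal E_N$ of norm at most $3L\|v\|$ such that*

$$\phi_\eta(h,u+b)\le\phi_\eta(h,u+v)\le2\phi_\eta(h,u+b)-\phi_\eta(h,u+b''). \tag{A.3}$$

**Proof:** We suppress $h$ and $\eta$. Choose a minimizer $w$ of $\Lambda_{u+v}$ with $T_{u+v}(w)=\phi(u+v)$. Let $W_0$ be the set of minimizers $w'$ of $\Lambda_{u+v}$ with $d(w,w')=0$. Call $b\in\mathcal E_N$ a *match* if $\|b\|\le3L\|v\|$ and $\nabla b_l(w)=\nabla v_l(w)$.

We claim that, for every match $b$, the set of minimizers of $\Lambda_{u+b}$ is $W_0$. The point $w$ is critical for $\Lambda_{u+b}$. If $w'$ minimizes $\Lambda_{u+b}$, then Lemma A.4, the optimality of $w$ and (A.2) give

$$\delta\,d(w,w')\le\Lambda_{u+b}(w)-\Lambda_{u+b}(w')\le(b-v)_l(w)-(b-v)_l(w')\le4L^2\|v\|\,d(w,w').$$

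Thus $d(w,w')=0$ and all four expressions vanish. It follows that $w'\in W_0$ and that $w$ minimizes $\Lambda_{u+b}$. By (A.2), $\Lambda_{u+b}$ is constant on $W_0$. This proves the claim.

Take $b$ from Lemma A.2 for the pair $(w,w)$. It is a match, so

$$\phi(u+b)\le T_{u+b}(w)=T_{u+v}(w)=\phi(u+v).$$

Next choose $w'\in W_0$ with $T_{u+b}(w')=\phi(u+b)$, and take $b'$ from Lemma A.2 for the pair $(w,w')$. Then $b''=2b-b'$ is also a match, and

$$\phi(u+v)\le T_{u+v}(w')=T_{u+b'}(w')=2T_{u+b}(w')-T_{u+b''}(w')\le2\phi(u+b)-\phi(u+b''). \qquad\square$$

**Lemma A.6:** *On some probability space there are copies of the statistics $\hat m_q$, a real variable $C$, and a rational-valued variable $A\ge0$, such that for every $\epsilon>0$,*

$$P\big(|\hat m_q-m^*-Cq^{-A}|\le\epsilon|C|q^{-A}\big)\to1\qquad\text{as }q\to\infty. \tag{A.4}$$

*If $\bar m$ is constant on $W^*$, then $A>0$. If also the observations are independent, then $C$ has no atom except possibly at zero.*

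**Proof:** *Step 1: separating the end effects.* We use the decomposition of Gordin (1969). Let $\xi_t=\zeta_t-\theta$ and $\mathcal F_t=\sigma(Z_i:i\le t)$. By the coupling lemma of Berbee (1979), $\xi_j$ has a copy that is independent of $\mathcal F_0$ and differs from $\xi_j$ with probability at most $\beta_j$. Hölder's inequality gives

$$\|E(\xi_j\mid\mathcal F_0)\|_{L^2}\le2\|\xi_0\|_{L^{r'}}\,\beta_j^{1/2-1/r'},$$

which is summable. Hence $H_t=\sum_{j\ge1}E(\xi_{t+j}\mid\mathcal F_t)$ converges in $L^2$, and $d_t=\xi_t+H_t-H_{t-1}$ is a stationary ergodic martingale difference sequence.

Let $\mathcal E$ be the closed span of the eigenvectors $e_i$ of the covariance operator of $d_0$ that have positive eigenvalues. Then $d_t\in\mathcal E$ almost surely. With $\Pi$ the projection onto $\mathcal E$ and $\eta_t=(I-\Pi)H_t$, we have exactly

$$\theta_q=\theta+q^{-1/2}U_q+q^{-1}(\eta_0-\eta_q),\qquad U_q=q^{-1/2}\,\Pi\sum_{t=1}^q\xi_t\in\mathcal E.$$

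Moreover $U_q=q^{-1/2}\sum_td_t+o_P(1)$ converges in distribution to a centered Gaussian element $G$ of $\mathcal E$ with the covariance of $d_0$. Indeed, the martingale central limit theorem applies to the first $j$ coordinates. The remaining coordinates of $q^{-1/2}\sum_td_t$ have total variance $\sum_{i>j}E\langle d_0,e_i\rangle^2$, which tends to zero as $j\to\infty$.

*Step 2: coupling the end effects exactly.* The variable $\eta_0$ is $\mathcal F_0$-measurable. Also $\eta_q-\eta_{q+j}=(I-\Pi)\sum_{t=q+1}^{q+j}\xi_t$. Averaging over $j$ and using the ergodic theorem shows that $\eta_q$ is almost surely a function of $\{Z_t:t>q\}$.

Delete the first and last $j_q=\lfloor q^{1/4}\rfloor$ summands of $U_q$ to obtain $U_q'=U_q+o_P(1)$. The law of $(\eta_0,U_q',\eta_q)$ is within $2\beta_{j_q}$, in total variation, of the product of its marginals. Let $\eta$ be the difference of two independent copies of $\eta_0$, taken independent of $G$. Skorokhod's representation followed by maximal coupling gives copies of $(U_q,\eta_0-\eta_q)$ for which

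$$U_q\to G\ \text{ in probability},\qquad P(\eta_0-\eta_q=\eta)\to1.$$

For these copies, $\hat m_q-m^*=\phi_\eta(q^{-1/2},U_q)$ with probability tending to one.

*Step 3: the asymptotic form.* Call $(u,\eta)$ *good* if $\phi_\eta(h,u')\sim ch^a$ as $h\downarrow0$ and $u'\to u$ in $\mathcal E$, for some real $c$ and rational $a$. Set $a=2$ when $c=0$. The good set, and the functions $c$ and $a$ on it, are described by countably many operations on projections of Borel sets. They are therefore universally measurable.

If $\mathcal E=\{0\}$, every pair is good by (O3). Otherwise fix $u_0$ and $\eta$. The function $(h,b)\mapsto\phi_\eta(h,u_0+b)$ on $(0,1)\times\mathcal E_N$ is definable. By Lemma A.3(b) and (A.3), the pair $(u_0+b_0,\eta)$ is good for almost every $b_0$.

The projection of $G$ on $\mathcal E_N$ has a density, and is independent of $\eta$ and of the rest of $G$. By Fubini's theorem, $(G,\eta)$ is almost surely good. This gives (A.4) with $C=c$ and $A=a/2$. Since $\phi_\eta(h,G)$ is bounded as $h\downarrow0$, we have $A\ge0$. If $\bar m$ is constant on $W^*$, then $\phi_\eta(h,G)\to0$, so $A>0$.

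*Step 4: atoms.* For independent data, $\eta=0$. If $\mathcal E=\{0\}$, then $C=0$. Otherwise fix $u_0$, a rational $a>0$, and $x\ne0$. Consider the definable set of those $b_0$ for which $h^{-a}\phi_0(h,u_0+b)\to x$ as $(h,b)\to(0,b_0)$.

Suppose this set has positive measure. It then contains a closed ball whose center $b_0$ satisfies Lemma A.4. By compactness, the convergence is uniform on that ball. By (A.3), $h^{-a}\phi_0(h,u')\to x$ for every $u'\in\mathcal E$ near $u=u_0+b_0$. But

$$\phi_0(h,(1+\epsilon)u)=\phi_0((1+\epsilon)h,u),$$

so $x=(1+\epsilon)^ax$ for small $\epsilon>0$, which is impossible. The set is therefore null, and Fubini's theorem gives $P(C=x,A=a/2)=0$. Summing over $a$ finishes the proof. □

The last lemma uses only (A.4), stationarity and summability of the $\beta_j$.

**Lemma A.7:** *There are functions $(c(s),a(s))$ on $(0,1)$ whose law under Lebesgue measure is that of $(C,A)$, with the following property. Every subsequence of sample sizes has a further subsequence along which, almost surely,*

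$$Q_j(s)-m^*\sim c(s)\,q_j^{-a(s)}\qquad\text{for almost every }s\text{ and }j=1,2,3. \tag{A.5}$$

*For independent data with $\tau_n/\log n\to\infty$, this holds along the full sequence.*

**Proof:** Let $\hat P_q$ be the empirical distribution of the statistic over blocks of length $q\le n/2$. For any half-line $I$, the variable $\hat P_q(I)$ has mean $P(\hat m_q\in I)$ and variance at most $\Delta(q+\sum_j\beta_j)/n$. Bracketing by finitely many open and closed half-lines gives

$$\max_{j\le3}\ \sup_I|\hat P_{q_j}(I)-P(\hat m_{q_j}\in I)|\to0$$

in probability. Pass to a subsequence on which this holds almost surely. For independent data, Hoeffding's (1963, Section 5) inequality bounds the probability of a deviation $\epsilon$ on one half-line by $2\exp(-2\epsilon^2\lfloor(n-q+1)/q\rfloor)$. If $\tau_n/\log n\to\infty$ this is summable, and no subsequence is needed.

Write $(c,a)\preceq(c',a')$ if $cq^{-a}\le c'q^{-a'}$ for all large $q$, and write $\prec$ for the strict order. Pairs with a given sign of $c\neq0$ and a given $a$ form an order interval, and so do the pairs with $c=0$. There are countably many such classes.

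To each class, assign the interval of values $s$ that starts at the probability of all lower classes and has length equal to the probability of that class. These intervals are disjoint and have total length one. On each of them, let $a(s)$ be the exponent of the class, and let $c(s)$ be the conditional quantile function of $C$ in the class, rescaled to the interval. Then $(c(s),a(s))$ has the law of $(C,A)$.

For almost every $s$ with $c(s)\ne0$, and all $c'<c(s)<c''$ of the same sign as $c(s)$,

$$P\big((C,A)\preceq(c',a(s))\big)<s<P\big((C,A)\prec(c'',a(s))\big).$$

By (A.4), the limit points of $P(\hat m_q-m^*\le cq^{-a})$ lie between $P((C,A)\prec(c,a))$ and $P((C,A)\preceq(c,a))$. Hence $Q_j(s)-m^*$ eventually lies between $c'q_j^{-a(s)}$ and $c''q_j^{-a(s)}$.

For almost every $s$ with $c(s)=0$, we have $P(C<0)<s<P(C\le0)$. These two probabilities are the limits of $P(\hat m_q<m^*)$ and $P(\hat m_q\le m^*)$. Thus $Q_j(s)=m^*$ eventually. □

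**Proof of Theorem 2.2:** It suffices to work along a sequence on which (A.5) holds. Here $a(s)>0$. If $c(s)\ne0$, then

$$Q_2(s)-Q_1(s)\sim c(s)n^{-a(s)}\tau_n^{2a(s)},\qquad Q_3(s)-Q_2(s)\sim c(s)n^{-a(s)}\tau_n^{3a(s)}.$$

Therefore $\rho(s)\sim\tau_n^{-a(s)}$ and $B_n(s)\sim c(s)n^{-a(s)}$. If $c(s)=0$, then $B_n(s)=0$ eventually.

Let $\Psi_n$ be the distribution function of $Cn^{-A}$. By the above and (A.4), each of $\hat F_n$ and $F_n$ can be coupled to $\Psi_n$ with relative error at most $\delta$, outside an event of vanishing probability, for every $\delta>0$. Taking $\delta$ small compared with $\epsilon$ proves (a).

For (b), suppose two numbers have ratio in $[1-\delta,1+\delta]$ and exactly one of them is at most $x$. Then $x\ne0$, and the logarithms of their absolute values are within $\delta'=-\log(1-\delta)$ of $\log|x|$. So the uniform distance of either $\hat F_n$ or $F_n$ from $\Psi_n$ is at most

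$$o(1)+\sum_{a\in\mathbb Q}\ \sup_{y}P\big(A=a,\ C\ne0,\ \big|\log|C|-y\big|\le\delta'\big).$$

Each summand is bounded by $P(A=a)$, and tends to zero with $\delta$ because $C$ has no nonzero atom. Dominated convergence proves (b). □

**Proof of Corollary 2.3:** (a) Take $\delta>0$ so small that $\delta<\min(\alpha,1-\alpha,\epsilon)$ and $(1-\delta)^2\ge1-\epsilon$. Let $k_n^\pm$ be the $(1-\alpha\pm\delta)$ quantiles of $F_n$. Apply Theorem 2.2(a), with $\delta$ in place of $\epsilon$, at $x=\hat c_\alpha$ and, if $\hat c_\alpha>0$, at $x=(1-\delta)\hat c_\alpha$. With probability tending to one,

$$k_n^-\le(1+\delta)\hat c_\alpha,\qquad(1-\delta)^2\hat c_\alpha\le k_n^+.$$

Now use $P(\hat m_n>k_n^-)\le\alpha+\delta$ and $P(\hat m_n\ge k_n^+)\ge\alpha-\delta$, and let $\delta\downarrow0$.

(b) By (A.4), $C\ge0$ and $p_0=P(C=0)$. For independent data, $\hat c_\alpha$ lies between the $(1-\alpha\pm\delta)$ quantiles of $\Psi_n$ with probability tending to one. The only possible atom of $\Psi_n$ is at zero, so its mass above these quantiles is $\min(\alpha\mp\delta,1-p_0)$. The claim follows because $F_n-\Psi_n\to0$ uniformly.

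(c) Whether or not $a(s)=0$, (A.5) gives $Q_2(s)-Q_1(s)\to0$. Since $|B_n|\le9|Q_2-Q_1|$, we have $\hat c_\alpha\to0$ in probability. The ergodic theorem and lower semicontinuity of $S$ give $\liminf\hat m_n\ge m^*>0$ almost surely. □

**Proof of Proposition 2.4:** By Corollary 2.2 of White & Racine (2001), $n\hat m_n$ converges in distribution to a weighted sum $C$ of independent $\chi^2$ variables with nonnegative weights. Being nondegenerate, $C$ is positive, with a continuous distribution function that is strictly increasing on $(0,\infty)$. Skorokhod's representation gives (A.4) with $A=1$, so Lemma A.7 and the proof of Theorem 2.2 apply. Hence $n\hat c_\alpha$ converges to the $(1-\alpha)$ quantile of $C$. By their Theorem 2.3, so does their critical value. The probability that the tests disagree therefore vanishes under the null, and by contiguity under the stated alternatives. □

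For Theorem 3.1, we assume that (3) fails and start afresh with notation. For bounded $g$ on $\mathbb R^2$, define $\mathcal Tg(s)=E[g(X')\varphi_s(X')]$ for $0\le s\le1$. Call functions of this form *attainable*. They form a vector space. The next lemma uses the classical construction of a bump as an infinite convolution of uniform densities (Ingham (1934)).

**Lemma A.8:** *For each $\epsilon\in(0,1/2)$ there is a symmetric probability density $\chi$ supported in $[-\epsilon,\epsilon]$ such that $u*\chi$ is attainable for every continuous $u:\mathbb R\to\mathbb R$.*

**Proof:** Write $X'=R(\cos\Theta,\sin\Theta)$, and put $\kappa_j=E[\tanh(R\cos\Theta)\cos j\Theta]$. Then $E[e^{ij\Theta}\varphi_s(X')]=\kappa_je^{ijs}$.

We first bound $|\kappa_j|$ from below. We have $\tanh z=\sum_b2z/(z^2+b^2)$, where $b$ runs over $\pi/2,3\pi/2,\dots$. If $\sinh y=b/R$, summing a geometric series gives

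$$\frac{2R\cos\Theta}{R^2\cos^2\Theta+b^2}=\frac4{\sqrt{R^2+b^2}}\sum_{j=1,3,\dots}(-1)^{(j-1)/2}e^{-jy}\cos j\Theta.$$

For fixed odd $j>0$, the contributions from all $b$ and $R$ have the same sign. Keeping only $b=\pi/2$ and using $y\le b/R$,

$$|\kappa_j|\ge2E\big[(R^2+4)^{-1/2}e^{-2j/R}\big]>0.$$

For large $j$, choose $J\ge2$ with $(J-1)\sigma_{J-1}<j\le J\sigma_J$. Then $J\sigma_J\le4j$ and $j\le\sigma_1J^2$. The event $\sigma_J<R\le2\sigma_J$ has probability at least $e^{-2J}-e^{-4J}$. On it, $e^{-2j/R}\ge e^{-2J}$ and $R\le2\sigma_1J$. Thus $|\kappa_j|\ge e^{-5J}/\Delta$.

Let $\chi$ be the density of $\sum_{i>i_0}4e^6V_i/(i\sigma_i)$, with the $V_i$ independent and uniform on $[-1,1]$. By (A.1), it is supported in $[-\epsilon,\epsilon]$ for large $i_0$. Its Fourier transform $\hat\chi(j)$ is a product of factors $\sin x_i/x_i$, with $x_i\ge e^6$ for $i\le J$. So $|\hat\chi(j)|\le e^{-6(J-i_0)}$. Since $J\ge(j/\sigma_1)^{1/2}$, we obtain $\sum_{j\text{ odd}}|\hat\chi(j)/\kappa_j|<\infty$.

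Modify $u$ outside $[-1/2,3/2]$ so that it is continuous and $u(s+\pi)=-u(s)$. This leaves $u*\chi$ unchanged on $[0,1]$. The Fourier coefficients $\hat u(j)$ are now bounded and vanish for even $j$. The real bounded function $g=\sum_{j\text{ odd}}\hat u(j)\hat\chi(j)\kappa_j^{-1}e^{ij\Theta}$ satisfies $\mathcal Tg=u*\chi$. □

In particular, the functions $1$ and $\sin s$ are attainable. For any two disjoint compact subsets of $[0,1]$, some nonnegative attainable function equals zero on the first and one on the second.

**Proof of Theorem 3.1:** We iterate a two-point comparison along increasing sample sizes, in the spirit of Devroye (1983).

*Step 1: the criterion.* Take $g(x)=-g_1(x')-g_2(x'')$ with $\|g\|:=\sup|g_1|+\sup|g_2|\le1$. Put $a=\mathcal Tg_1$, $b=\mathcal Tg_2$ and $\varsigma=E\varphi_s(X')^2>0$. By rotation invariance, $\varsigma$ does not depend on $s$ and $E\varphi_s(X')=0$. Hence

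$$\lambda(s,v)=\tfrac12\varsigma(1+v^2)+a(s)+v\,b(s).$$

If $b\ge0$, every optimal network has $v=0$, so (4) holds. Also, $\hat m_n=0$ exactly when some sample minimizer has $v=0$. The sample criterion is

$$\tfrac12\varsigma+a(s)+n^{-1/2}G_n(s)+v\big[b(s)+n^{-1/2}H_n(s)\big]+\tfrac12v^2\varsigma_n(s).$$

Here $\varsigma_n(s)$ is the sample mean of $\varphi_s(X'')^2$. The processes $G_n$ and $H_n$ are the centered sums, divided by $\sqrt n$, of $\frac12\varphi_s(X')^2-Y\varphi_s(X')$ and $(\varphi_s(X')-Y)\varphi_s(X'')$.

These summands and their derivatives in $s$ have moments of each order that are bounded uniformly in $s$ and $g$. Sobolev's and Markov's inequalities therefore give a constant $K$, depending only on $\omega$, such that for large $n$ the event

$$\Omega_n=\Big\{|G_n|,|G_n'|,|G_n''|,|H_n|,|H_n'|\le K\ \text{ and }\ \varsigma_n\ge\varsigma/2\ \text{ on }[0,1]\Big\}$$

has probability at least $0.99$. On $\Omega_n$, when $b\ge0$, the minimum over $v$ of the last two terms of the criterion lies in $[-K^2/(n\varsigma),0]$. So every sample minimizer $(\hat s,\hat v)$ has two properties:

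(i) $\hat s$ minimizes $\sqrt n\,a+G_n$ to within $K^2/(\varsigma\sqrt n)$;

(ii) $\hat v>0$ if and only if $\sqrt n\,b(\hat s)+H_n(\hat s)<0$.

Because of the noise $\varepsilon$, the variances of $G_n'(s)$ and $H_n(s)$ are bounded away from zero. By the Berry–Esseen theorem, for all small $\epsilon$ and large $n$, uniformly in $s$ and $g$,

$$P(|G_n'(s)|>7K\epsilon)\ge0.99,\qquad P(H_n(s)<-7K\epsilon)\ge0.49. \tag{A.6}$$

*Step 2: two nearby null distributions.* Call $g$ *admissible* if $\|g\|<1$, the functions $a$ and $b$ are nonnegative, and both vanish on a common interval of positive length. We claim that there is a constant $K_1$, depending only on $\omega$, with this property. Given an admissible $g$ and a neighborhood of it, for all large $n$ the neighborhood contains admissible $g^0,g^1$ such that

$$\|g^0-g^1\|\le K_1n^{-1/2},\qquad P_{g^0}(\hat m_n=0)\ge0.98,\qquad P_{g^1}(\hat m_n=0)\le0.52. \tag{A.7}$$

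Choose $[s_*-3\delta,s_*+3\delta]\subset[0,1]$ on which $a=b=0$. Put $s_0=s_*-2\delta$ and $s_1=s_*+2\delta$. Take $\epsilon\le\delta/7$ satisfying (A.6), and let $N_i=[s_i-6\epsilon,s_i+6\epsilon]$. By Lemma A.8, choose nonnegative attainable functions $\tilde a,\tilde b$ such that:

- $\tilde a=0$ within $4\epsilon$ of $s_0$ or $s_1$, and $\tilde a=1$ outside $N_0\cup N_1$;
- $\tilde b=0$ on $N_1$ and within $\epsilon$ of $s_0$, and $\tilde b=1$ where $3\epsilon\le|s-s_0|\le6\epsilon$.

Let $A_0$ and $A_1$ be the convolutions with $\chi$ of the positive and negative parts of $\sin s-\sin s_*$. Both are nonnegative and attainable, and $A_i=0$ on $N_i$. Since $\cos s\ge1/2$ on $[0,1]$, we also have $A_i\ge\delta/2$ on $N_{1-i}$. Their difference is $\hat\chi(1)\sin s-\sin s_*$. We may therefore represent them by functions whose difference is bounded by a constant depending only on $\omega$.

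For a small fixed $\mu>0$, let $g^i$ be the perturbation of $g$ corresponding to

$$a^i=a+\mu\tilde a+20Kn^{-1/2}A_i,\qquad b^i=b+\mu\tilde b.$$

For large $n$, both $g^i$ lie in the prescribed neighborhood and have norm less than one. They are admissible, since $a^i=b^i=0$ within $\epsilon$ of $s_i$. They also satisfy the first inequality in (A.7).

Work under $g^i$, on $\Omega_n$, with $n$ large. Outside $N_0\cup N_1$, we have $\sqrt n\,a^i\ge\mu\sqrt n$. For $s\in N_{1-i}$, we have $\sqrt n\,a^i(s)\ge10K\delta$, while $|G_n(s)-G_n(s_i)|\le5K\delta$. Comparison with $s_i$ in (i) shows that every sample minimizer has $\hat s\in N_i$.

Suppose $i=1$ and $H_n(s_1)<-7K\epsilon$. Then $H_n<0$ and $b^1=0$ throughout $N_1$, so every minimizer has $\hat v>0$ by (ii). This occurs with probability at least $0.48$.

Suppose $i=0$ and $|G_n'(s_0)|>7K\epsilon$. Then $G_n$ is monotone on $N_0$, with $|G_n'|\ge K\epsilon$. One of the points $s_0\pm4\epsilon$ lowers $\sqrt n\,a^0+G_n$ by at least $K\epsilon^2$ relative to every point within $3\epsilon$ of $s_0$. By (i), $3\epsilon\le|\hat s-s_0|\le6\epsilon$. There $b^0\ge\mu$, so $\hat v=0$ by (ii). This occurs with probability at least $0.98$, and (A.7) is proved.

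*Step 3: one distribution at which the estimator fails.* The Kullback–Leibler divergence between the two sample distributions in (A.7) is at most $K_1^2/2$. By the Bretagnolle–Huber inequality (Tsybakov (2009, Lemma 2.6)), the two error probabilities of any test between them sum to at least $\frac12e^{-K_1^2/2}$. Call this number $4c_0$. Applying the bound to the test that compares $\tilde F_n(0)$ with $0.75$, we find $i$ such that

$$P_{g^i}\big(|\tilde F_n(0)-P_{g^i}(\hat m_n=0)|\ge0.2\big)\ge2c_0. \tag{A.8}$$

Start from the admissible function $g=0$ and repeat Step 2, each time keeping a function that satisfies (A.8). This produces admissible functions $g_{(j)}$ and sample sizes $n_j\uparrow\infty$. Each neighborhood is chosen after all earlier sample sizes are known. We can therefore make the $g_{(j)}$ converge to a function $g_\infty$ with $\|g_\infty\|\le1$ and

$$\sqrt{n_j}\,\|g_\infty-g_{(j)}\|\le\min(c_0,0.1)\qquad\text{for every }j.$$

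The limit has $b\ge0$, so it satisfies (4) and $F_n(0)=P_{g_\infty}(\hat m_n=0)$. By Pinsker's inequality, the laws of $n_j$ observations under $g_\infty$ and $g_{(j)}$ differ by at most $\min(c_0,0.1)$ in total variation. Transferring both probabilities in (A.8) to $g_\infty$ gives

$$P_{g_\infty}\big(|\tilde F_{n_j}(0)-F_{n_j}(0)|\ge0.1\big)\ge c_0\qquad\text{for every }j. \qquad\square$$
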